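# On the Saturation of $k$-Hop Graph Neural Networks for Graphs with Restricted Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-hop graph neural network (GNN) aggregates the features of all vertices within distance $k$, together with their distances. The case $k=\infty$ is the aggregation pattern of Graphormer. In experiments on molecules, accuracy stops improving at a small $k$. We ask when the expressive power itself stops growing, so that $k$-hop GNNs can approximate everything that full-range GNNs compute. For graphs with no cycle longer than $c$, the required radius is exactly $\lceil c/2\rceil$. For chordal graphs, whose cycles can be arbitrarily long, it is exactly $3$. More generally, consider the graphs whose induced cycles, other than triangles, have lengths in a prescribed set $L$. Some finite radius suffices if and only if $L$ is a finite set of odd numbers. None of these results assumes separability or bounded degree.

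## 1. Introduction

Message-passing GNNs have the separation power of the Weisfeiler-Lehman (WL) test (Xu et al., 2019). An inexpensive way to strengthen them is to let each vertex hear from a whole ball $\mathcal N_k(v)=\{u: d(u,v)\le k\}$, where $d$ is the shortest-path distance:

$$h_v^{(l)}=f^{(l)}\Big(h_v^{(l-1)},\sum_{u\in\mathcal N_k(v)}g^{(l)}\big(h_u^{(l-1)},d(u,v)\big)\Big).\tag{1}$$

These are the *$k$-hop GNNs* (Abboud et al., 2022; Feng et al., 2022). They interpolate between message passing at $k=1$ and distance-aware global aggregation at $k=\infty$, as used in Graphormer (Ying et al., 2021).

Chen, Zhang and Wang (2025) related the choice of $k$ to cycle length. They proved that $k$-hop GNNs are universal on connected graphs with no cycle longer than $2k-1$, provided that the graphs are *$k$-strongly separable*. This means that any two vertices within distance $2k$ receive different colors from the associated WL test. They also masked the attention of Graphormer beyond distance $k$, and found that its error on the ZINC molecules is almost constant from $k=3$ onward.

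Strong separability excludes local symmetry, including that of a single phenyl group. Without it, universality fails for every $k$, already on six vertices. However, a plateau does not call for universality. It only suggests that distant vertices have nothing more to contribute. This leads to a different question:

> For which cycle structures is a bounded aggregation radius as expressive as an infinite one?

**Our contributions.** We call the least such radius the *saturation radius* of a graph class.

- The graphs with no cycle longer than $c$ have saturation radius exactly $\lceil c/2\rceil$.
- When only induced cycles are restricted, parity decides. Odd holes of length at most $\ell$ give saturation radius $\Theta(\ell)$. Allowing a single even hole length makes it infinite, even for planar graphs.
- Chordal graphs have saturation radius exactly $3$.

On each class with finite saturation radius, a fixed radius therefore determines eccentricities, the diameter and the Wiener index, however large the graph is.

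**Organization.** Section 2 introduces the models and the notion of saturation. Section 3 states the results, Section 4 compares them with published experiments, and Section 5 concludes. The proofs are in the appendices.

## 2. $k$-hop graph neural networks and the Weisfeiler-Lehman test

Graphs are finite and simple. A *hole* is an induced cycle of length at least four, and a graph without holes is *chordal*. We write $\mathcal N_\infty(v)$ for the component of $v$.

### 2.1. Motivation

A deep network with a small radius receives information from far away, so one might expect it to recover long distances. The obstacle is that it cannot tell whether two messages came from the same vertex.

For example, take the Cartesian product of $K_4$ with a path of length $N\ge1$. It consists of four parallel rails, numbered $1$ to $4$. At the left end, add one vertex joined to rails $1,2$ and another joined to rails $3,4$. At the right end, either do the same or use the pairs $1,3$ and $2,4$. The two graphs have diameters $N+3$ and $N+2$. Yet for $k\le N+1$, the output of (1) depends only on the position along the path, and it is the same in both graphs. All holes here have length four, so short holes alone do not force saturation.

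### 2.2. $k$-hop GNNs

Let $\mathcal G_{n,m}$ be the space of pairs $(G,H)$, where $G$ is a graph on $n$ vertices and $H$ gives each vertex a feature in $\mathbb R^m$.

**Definition 2.1.** Let $k\in\{1,2,\dots,\infty\}$. A $k$-hop GNN embeds the input features and applies some number $M$ of layers (1). It then returns either the graph-level output $r(\sum_v h_v^{(M)})$ or the vertex-level outputs $r(h_v^{(M)})$. All learnable maps are continuous maps between Euclidean spaces. The two resulting function classes are $\mathcal F_k$ and $\mathcal F_{k,v}$.

### 2.3. The $k$-hop WL test and saturation

The *$k$-hop WL test* starts from the features and repeats the collision-free update

$$C^{(l)}(v)=\mathrm{HASH}\Big(C^{(l-1)}(v),\{\!\{(C^{(l-1)}(u),d(u,v)):u\in\mathcal N_k(v)\}\!\}\Big).$$

On connected graphs, the $\infty$-hop test is the SPD-WL test of Zhang et al. (2023). To compare two graphs, we run the test on their disjoint union. They are *indistinguishable* if each final color occurs equally often in both.

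**Definition 2.2.** A vertex coloring is *$k$-stable* if, for every color class $\gamma$ and every finite $i\le k$, the number $|\mathcal N_i(x)\cap\gamma|$ depends only on the color of $x$.

We use two standard facts.

1. The test computes the coarsest $k$-stable coloring that refines the features. Hence two graphs are indistinguishable whenever some such coloring of their union uses each color equally often in both.
2. Two graphs are indistinguishable if and only if every function in $\mathcal F_k$ agrees on them. Two vertices receive the same final color if and only if every function in $\mathcal F_{k,v}$ agrees on them.

The second fact follows as in Xu et al. (2019). Colors determine hidden features by induction. Conversely, on two fixed graphs, continuous maps can interpolate one-hot encodings of the finitely many colors.

**Definition 2.3.** A graph is *$k$-saturated* if each of its $k$-stable colorings is $\infty$-stable. The *saturation radius* $\mathrm{sat}(\mathcal C)$ of a class $\mathcal C$ is the least $k$ for which the $k$-hop and $\infty$-hop tests distinguish the same pairs of graphs in $\mathcal C$, for all choices of features.

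If the disjoint union of two graphs is $k$-saturated, the two tests produce the same partition of its vertices.

## 3. Saturation of $k$-hop GNNs

We restrict all cycles in Section 3.1 and only the holes in Section 3.2. Section 3.3 gives the exact radius when there are no holes.

### 3.1. Graphs with bounded cycles

**Theorem 3.1.** *Let $\mathbb P$ be a Borel probability measure on $\mathcal G_{n,m}$ under which $G$ almost surely has no cycle longer than $2k$. Let $\epsilon,\delta>0$.*

*(i) For every $\Phi\in\mathcal F_\infty$, some $F\in\mathcal F_k$ satisfies $\mathbb P[\,|F-\Phi|>\delta\,]<\epsilon$.*

*(ii) For every $\Phi_v\in\mathcal F_{\infty,v}$, some $F_v\in\mathcal F_{k,v}$ satisfies $\mathbb P[\,\|F_v-\Phi_v\|>\delta\,]<\epsilon$.*

The Stone-Weierstrass theorem reduces this to the first part of the following statement.

**Theorem 3.2.** *Let $k\ge1$.*

*(i) Every graph with no cycle longer than $2k$ is $k$-saturated.*

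*(ii) For each $\ell\ge2k+1$, there are two connected graphs of different diameters, with all cycles of length $\ell$, that the $k$-hop test does not distinguish.*

*Thus the graphs with no cycle longer than $c$ have saturation radius $\lceil c/2\rceil$.*

The proof, in Appendix A, removes leaf blocks. To preserve stability it must remove entire color classes. This takes some care, because even the $\infty$-hop test cannot recognize cut vertices (Zhang et al., 2023). We show that the colors of a suitably chosen leaf block occur only in leaf blocks.

For $k=1$, part (i) reflects the classical fact that the WL test identifies forests (Immerman and Lander, 1990). The theorem of Chen et al. (2025) implies that the two tests agree on connected $k$-strongly separable graphs with no cycle longer than $2k-1$. In both cases the tests agree because they are complete. Theorem 3.2 also applies where they are not: no radius distinguishes $K_{3,3}$ from the triangular prism.

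### 3.2. Graphs with bounded holes

**Theorem 3.3.** *Let $\ell\ge3$. Suppose that, almost surely, every hole of $G$ is odd and has length at most $\ell$. Then the conclusions of Theorem 3.1 hold with $k=4\ell-5$.*

Both conditions on the holes are needed, in a strong sense. Call a class *admissible* if it contains $K_4$, is closed under induced subgraphs, and is closed under gluing two members along a vertex or an edge. For any set $L$, the graphs whose hole lengths lie in $L$ form an admissible class. So do the planar graphs among them, and those of treewidth at most $t$ for any $t\ge3$.

**Theorem 3.4.** *An admissible class $\mathcal C$ has finite saturation radius if and only if its holes are odd and of bounded length. In that case, if $\ell$ is the greatest length of an induced cycle in $\mathcal C$, then*

$$(\ell+1)/2\le\mathrm{sat}(\mathcal C)\le4\ell-5.$$

The role of parity is explained by one configuration.

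**Definition 3.5.** A cycle $c_0c_1\dots c_{p-1}$ in a graph is *parallel* if $i+j \bmod p$ takes the same value for all of its chords $c_ic_j$. Equivalently, the chords are parallel when the cycle is drawn as a regular polygon.

Holes are parallel cycles, and so are the boundaries of induced ladders. Two consecutive chords of a parallel cycle enclose an even hole.

**Theorem 3.6.** *Let $\ell\ge3$, and let $G$ have no parallel cycle longer than $\ell$. Then $G$ is $(2\ell-1)$-saturated. Moreover, if the $\infty$-hop test distinguishes $G$ from an arbitrary graph $\hat G$, then so does the $(2\ell-1)$-hop test.*

The proof is in Appendix B. For an edge $xv$, the ball $\mathcal N_{i-1}(v)$ is contained in $\mathcal N_i(x)$. Whether the two balls agree on a union of color classes is therefore a matter of counting, and the answer is shared by all edges with the same colors. We find enough such equalities to order the classes. This order reduces every long distance to a shorter one.

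For $i=2$, equality of these balls defines a *maximum neighbor* in the theory of dually chordal graphs (Brandstädt et al., 1998). Our ordering is a long-range version of that idea, applied to color classes. Its extremal step is borrowed from Dirac-type theorems on simplicial vertices (see Chvátal et al., 2002).

### 3.3. Chordal graphs

**Theorem 3.7.** *If $G$ is almost surely chordal, then the conclusions of Theorem 3.1 hold with $k=3$.*

**Theorem 3.8.** *Every chordal graph is $3$-saturated. There are two connected chordal graphs with different Wiener indices that the $2$-hop test does not distinguish. Thus chordal graphs have saturation radius $3$.*

Theorem 3.6 only gives the bound $7$. The improvement, proved in Appendix C, rests on finding a color class that meets each component in a clique. We use induced-path convexity (Farber and Jamison, 1986) and the fact that stable color classes of chordal graphs are disjoint unions of cliques (compare Arvind et al., 2022).

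Here too, saturation does not come from completeness. Take the two graphs of Theorem 3.2(ii) with $\ell=3$ and add a universal vertex to each. The results are non-isomorphic chordal graphs of diameter two that no radius distinguishes.

## 4. Comparison with numerical experiments

We ran no new experiments. Chen et al. (2025) report that the longest cycle of a ZINC test molecule most often has length $6$, with further peaks at $9$ and $10$. Their error falls sharply up to $k=3$, changes little up to $k=10$, and does not improve at $k=\infty$.

By Theorem 3.2, radius $3$ has full expressive power on graphs with no cycle longer than $6$, and radius $5$ on graphs with no cycle longer than $10$. Symmetric molecules are included. This is consistent with the observed plateau, although expressive power alone does not predict the outcome of training.

## 5. Conclusion

We determined when the cycles of a graph make long-range aggregation redundant. The saturation radius is $\lceil c/2\rceil$ when all cycles have length at most $c$, and it is $3$ for chordal graphs. On an admissible class, it is finite exactly when the holes are odd and bounded.

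Some limitations remain. The bounds in Theorem 3.4 differ by a constant factor. We allow arbitrary depth and do not determine how many bounded-range layers replace one global layer. Our model also has no edge features.

## A. Proofs for Section 3.1

In the appendices, a *class* of a colored graph $X$ means a color class. Suppose the coloring is $1$-stable and $R$ is a union of classes. By induction on distance, $d(x,R)$ depends only on the class of $x$. In particular, two components that share one color share all their colors. When proving $\infty$-stability, we therefore always assume that all components of $X$ carry the same colors.

**Proof of Theorem 3.1.** Bounding the features gives a compact set $\Omega\subseteq\mathcal G_{n,m}$ with $\mathbb P[\Omega]>1-\epsilon$ whose graphs have no cycle longer than $2k$. Networks can be run in parallel, so $\mathcal F_k$ is an algebra containing the constants. By the Stone-Weierstrass theorem, its closure in $C(\Omega)$ contains every continuous function that agrees on all pairs not separated by $\mathcal F_k$.

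The disjoint union of such a pair is $k$-saturated by Theorem 3.2(i). Hence $\Phi$ agrees on the pair, which proves (i). For (ii), apply the same argument to the functions $(G,H,j)\mapsto F_v(G,H)_j$ on $\Omega\times\{1,\dots,n\}$, with tolerance $\delta/\sqrt n$. ∎

**Proof of Theorem 3.2(i).** Let $X$ have no cycle longer than $2k$, and fix a $k$-stable coloring. In a $2$-connected block, any vertex and any edge lie on a common cycle. Thus, for every block $B$ and every $u\in B$,

$$B\subseteq\mathcal N_k(u),\quad\text{and every edge of }B\text{ has an end in }\mathcal N_{k-1}(u).\tag{2}$$

We use induction on the number of classes. If $X$ has no cut vertex, all finite distances are at most $k$, and we are done. Otherwise, call a leaf block *good* if the color of its cut vertex occurs nowhere else in the block.

*Step 1: a good leaf block exists.* Let $B$ be a leaf block with cut vertex $v$, and suppose that $x\in B-v$ has the color of $v$. By (2), $\mathcal N_k(x)\subseteq\mathcal N_k(v)$, and stability forces equality. So no vertex outside $B$ is at distance exactly $k$ from $v$, and both balls equal the whole component. Stability now shows that $x$ and $v$ have the same eccentricity. Vertices outside $B$ are farther from $x$ than from $v$, so all vertices farthest from $v$ lie in $B-v$.

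This cannot hold for two leaf blocks $B,B'$ of one component. Indeed, let their cut vertices satisfy $\mathrm{ecc}(v)\le\mathrm{ecc}(v')$. A vertex of $B'-v'$ farthest from $v'$ lies outside $B$ and has distance at least $\mathrm{ecc}(v)$ from $v$. Since a component with a cut vertex has two leaf blocks, one of them is good.

Choose a good leaf block $B$, with cut vertex $v$, such that $K=B-v$ has as few colors as possible. Let $\nu$ be the class of $v$, put $h=d(\cdot,\nu)$, and let $Z$ be the union of the classes meeting $K$.

Each vertex of $K$ has $1\le h\le k$, has a unique nearest vertex in $\nu$, and has all its neighbors in $Z\cup\nu$. By stability, the same holds for each $x\in Z$. Denote its nearest vertex in $\nu$ by $\pi(x)$, and put $K_u=\pi^{-1}(u)$ for $u\in\nu$. For a class $\gamma\subseteq Z$, the number

$$m_\gamma=|K_u\cap\gamma|=|\mathcal N_{h(\gamma)}(u)\cap\gamma|$$

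does not depend on $u$.

*Step 2: the only neighbor of $K_u$ outside $K_u$ is $u$.* We first claim that, for $x\in K_u$ and a class $\gamma\subseteq Z$,

$$\mathcal N_{h(x)+h(\gamma)}(x)\cap\gamma=K_u\cap\gamma\qquad\text{whenever }h(x)+h(\gamma)\le k.\tag{3}$$

The inclusion $\supseteq$ is the triangle inequality. If $x\in K$ and $y\in\gamma\setminus K_v$, then $d(x,y)=h(x)+d(v,y)>h(x)+h(\gamma)$. So the left side has size $m_\gamma$ for $x\in K$, and by stability for all $x\in Z$. This proves (3).

Suppose that an edge joins $x\in K_u$ to $y\in Z\setminus K_u$. Since $\pi(x)\ne\pi(y)$, the values $h(x)$ and $h(y)$ are equal, say to $a$. There is an edge with the same colors inside $K$, so (2) gives $a\le k-1$. Let $x_1\in K_u$ be the neighbor of $u$ on a shortest path to $x$. Then $d(x_1,y)\le a$, and (3) applied to $x_1$ gives $y\in K_u$, a contradiction.

*Step 3: $Z$ contains no cut vertex.* Suppose that $x\in K_u$ is one. By Step 2, whatever $x$ separates from $u$ lies in $K_u$. So $K_u$ contains a leaf block $B'$ whose cut vertex $v'$ separates $B'-v'$ from $u$. On $B'-v'$ we have $h>h(v')\ge1$. Thus $B'$ is good, and $B'-v'$ uses only colors of $K$ while missing those with $h=1$. This contradicts the choice of $B$.

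Consequently, each component of $X[K_u]$ lies in one block. By (2), any $x,y\in K_u$ satisfy

$$d(x,y)\le k\quad\text{or}\quad d(x,y)=h(x)+h(y).\tag{4}$$

*Step 4: counting.* By Step 2, deleting $Z$ changes no remaining distance. The coloring of $X-Z$ is therefore $k$-stable, and it is $\infty$-stable by induction. For $y\in Z$ we have

$$d(x,y)=\begin{cases}d(x,\pi(y))+h(y),&x\notin Z,\\ h(x)+d(\pi(x),\pi(y))+h(y),&x\in Z,\ \pi(x)\ne\pi(y).\end{cases}$$

Together with the constants $m_\gamma$, these formulas show that the class of $x$ determines the number of vertices of each class at each distance, apart from the vertices in $K_{\pi(x)}$ when $x\in Z$.

Within $K_{\pi(x)}$, the counts at distances up to $k$ follow from $k$-stability by subtraction. The number of remaining vertices of a class $\gamma$ is then known, and by (4) they all lie at distance $h(x)+h(\gamma)$. ∎

**Proof of Theorem 3.2(ii).** We use subdivided cubic multigraphs, a familiar source of WL-equivalent pairs (see, e.g., Zhu, 2026). Let $T$ be a forest with all degrees in $\{1,3\}$. Form $T^{(\ell)}$ by adding a loop at each leaf and replacing every edge and loop by a path of length $\ell$. All cycles of $T^{(\ell)}$ have length $\ell$.

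Take the two such trees on ten vertices, whose diameters are $4$ and $5$. In the resulting graphs, color each vertex by its distance to the nearest vertex of degree three. This coloring is $1$-stable on the union, with equal class sizes in the two graphs.

Since $\ell\ge2k+1$, the vertices at distance $i\le k$ from $x$ correspond bijectively to the non-backtracking walks of length $i$ from $x$. In a $1$-stable coloring, the number of these walks ending in a given class depends only on the class of $x$. So the coloring is $k$-stable. The diameters are $4\ell+2\lfloor\ell/2\rfloor$ and $5\ell+2\lfloor\ell/2\rfloor$. ∎

## B. Proofs for Section 3.2

We begin with two lemmas on stable colorings.

**Lemma B.1.** *Consider a $k$-stable coloring, a union $A$ of classes, and $1\le i\le k$. If $\mathcal N_i(x)\cap A=\mathcal N_{i-1}(v)\cap A$ holds for an edge $xv$, then it holds for every edge with the same ordered pair of colors.*

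*Proof.* The inclusion $\supseteq$ holds for every edge, and the sizes of both sides depend only on the colors. ∎

Fix $k$. Say that a class $\alpha$ *reduces toward* a class $\gamma$ if there is a class $\beta$ adjacent to $\alpha$ such that

$$d(v,y)\le\max\{k,\ d(x,y)-1\}$$

for every edge $xv$ with $x\in\alpha$, $v\in\beta$, and every $y\in\gamma$.

**Lemma B.2.** *Consider a $k$-stable coloring. Suppose that for any two classes, possibly equal, either one reduces toward the other or all finite distances between them are at most $k$. Then the coloring is $\infty$-stable.*

*Proof.* Assume that it is $i$-stable for some $i\ge k$. For pairs of the second kind, increasing the radius changes nothing. Suppose that $\alpha$ reduces toward $\gamma$ through $\beta$. For $xv$ and $y$ as above, $d(x,y)\le i+1$ if and only if $d(v,y)\le i$. Hence $|\mathcal N_{i+1}(x)\cap\gamma|=|\mathcal N_i(v)\cap\gamma|$ is constant on $\alpha$.

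For the reverse count, let each vertex of $\alpha$ have $a>0$ neighbors in $\beta$, and each vertex of $\beta$ have $b$ neighbors in $\alpha$. Fix $y\in\gamma$ and count the adjacent pairs $(x,v)\in\alpha\times\beta$ with $d(v,y)\le i$. This gives

$$a\,|\mathcal N_{i+1}(y)\cap\alpha|=b\,|\mathcal N_i(y)\cap\beta|.$$

The right side is constant on $\gamma$, so the coloring is $(i+1)$-stable. ∎

The next two lemmas use the cycle assumption.

**Lemma B.3.** *Let $G$ be connected with no parallel cycle longer than $2\sigma+1$, where $\sigma\ge1$. Let $C$ be a component of $G-\mathcal N_\sigma(x)$, and let $S$ be the set of vertices outside $C$ with a neighbor in $C$. Then some neighbor $v$ of $x$ has distance $\sigma-1$ from every vertex of $S$. In particular, $d(v,y)=d(x,y)-1$ for all $y\in C$.*

*Proof.* Each $s\in S$ has distance $\sigma$ from $x$. Let $F(s)\ne\emptyset$ be the set of neighbors of $x$ at distance $\sigma-1$ from $s$. It suffices to show that these sets form a chain under inclusion.

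Suppose that $a_1\in F(s)\setminus F(s')$ and $b_1\in F(s')\setminus F(s)$. Take shortest paths $xa_1\dots a_\sigma$ and $xb_1\dots b_\sigma$ ending at $s$ and $s'$. If $a_i$ were equal to $b_i$ or adjacent to $b_{i+1}$, then $a_1$ would lie in $F(s')$. The same holds with $a$ and $b$ exchanged. So the two paths share only $x$, and every edge between an $a_i$ and a $b_j$ has $i=j$.

Close them to a cycle with a shortest $s$–$s'$ path whose interior is nonempty and lies in $C$. The interior vertices have distance greater than $\sigma$ from $x$, so by minimality they meet no chord. The cycle has length at least $2\sigma+2$, and all its chords have the form $a_ib_i$. It is parallel, a contradiction.

The last assertion holds because every path from $x$ to $C$ meets $S$. ∎

**Lemma B.4.** *Let $G$ be connected, with at least two vertices and no parallel cycle longer than $\ell\ge3$. Every nonempty $A\subseteq V(G)$ contains a vertex $x$ with a neighbor $v$ such that*

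$$\mathcal N_i(x)\cap A=\mathcal N_{i-1}(v)\cap A\qquad\text{for all }i\ge\ell.$$

*Proof.* Put $\sigma=\lfloor\ell/2\rfloor$. If $\mathcal N_\sigma(y)=V(G)$ for all $y\in A$, any choice works. Otherwise, choose $x\in A$ and a component $C$ of $G-\mathcal N_\sigma(x)$ with $|C|$ as large as possible. Take $S$ and $v$ from Lemma B.3.

For each $y\in A$, the ball $\mathcal N_\sigma(y)$ meets $C\cup S$, since this set is connected and larger than $C$. If $y\in C$, then $d(v,y)=d(x,y)-1$. If $y\notin C$, then $d(y,S)\le\sigma$, so $d(v,y)\le2\sigma-1\le\ell-1$. In both cases, $d(x,y)\le i$ implies $d(v,y)\le i-1$. ∎

**Proof of Theorem 3.6.** Put $k=2\ell-1$. We prove that a $k$-stable coloring of a graph $X$ is $\infty$-stable whenever each color occurs in a component with no parallel cycle longer than $\ell$. The first assertion is the case $X=G$. For the second, take $X=G\sqcup\hat G$ with $\hat G$ indistinguishable from $G$ by the $k$-hop test.

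We may assume that one such component $G_0$ carries all the colors and has at least two vertices. Order the classes as $\alpha_1,\alpha_2,\dots$ in the following way. Let $A_j$ be the union of the classes other than $\alpha_1,\dots,\alpha_{j-1}$. Apply Lemma B.4 to $A_j\cap V(G_0)$, and let $\alpha_j$ and $\beta_j$ be the classes of the resulting $x$ and $v$. By Lemma B.1, every edge $xv$ of $X$ with $x\in\alpha_j$ and $v\in\beta_j$ satisfies

$$d(v,y)=d(x,y)-1\qquad\text{for all }y\in A_j\text{ with }\ell\le d(x,y)\le k.\tag{5}$$

We extend (5) to all $y\in A_j$ with $2\ell\le d(x,y)<\infty$. Along a shortest path, choose $x=z_0,z_1,\dots,z_p=y$ with $p\ge2$ and consecutive distances between $\ell$ and $k$. Let $t$ be the least index of a class containing one of these vertices. They all lie in $A_t$.

Suppose that $z_i\in\alpha_t$ for some $0<i<p$. By (5), a neighbor of $z_i$ in $\beta_t$ is closer than $z_i$ to both $z_{i-1}$ and $z_{i+1}$. This is impossible on a shortest path. Hence $\alpha_t$ contains an end of the path, so $t=j$ and $z_1\in A_j$. Now (5) shows that $v$ is closer than $x$ to $z_1$, and thus to $y$.

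Finally, $d(x,y)<\ell$ implies $d(v,y)\le k$. So $\alpha_j$ reduces toward every class in $A_j$, and Lemma B.2 applies. ∎

**Proof of Theorems 3.3 and 3.4.** Suppose that all holes are odd and have length at most $\ell$. Two consecutive chords of a parallel cycle are joined by two arcs of equal length, and so they enclose an even hole. A parallel cycle therefore has at most one chord, and its length is at most $2\ell-2$. By Theorem 3.6, such graphs and their disjoint unions are $(4\ell-5)$-saturated. This is the upper bound in Theorem 3.4, and Theorem 3.3 follows by the argument for Theorem 3.1.

An admissible class with an induced cycle of length $\ell$ contains the two graphs $T^{(\ell)}$ of Appendix A. This gives the lower bound. It also shows that unbounded holes force infinite saturation radius.

It remains to treat an admissible class $\mathcal C$ with a hole of length $2s+2$, where $s\ge1$. Fix $k$, and let $N\ge k$ be a multiple of $s$.

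*Construction.* In the notation of Appendix A, let $B=(K_2\sqcup K_2)^{(3)}$ and $\hat B=K_{1,3}^{(3)}$. Each has $18$ edges, four vertices of degree three and twelve of degree two. Coloring by degree is $1$-stable on their union.

Add a universal vertex $z$ to $B$. On each edge $uw$ of $B$, erect a ladder. Its two *rails* are paths of length $N$ with *feet* $u$ and $w$, and they are joined by edges at heights $s,2s,\dots,N$. Add a *tip* adjacent to the top of both rails. Call the result $G$, and build $\hat G$ from $\hat B$ in the same way. Both graphs are glued from triangles, copies of $K_4$ and $(2s+2)$-cycles along vertices and edges, so they belong to $\mathcal C$.

*The $k$-hop test fails.* In this paragraph, degrees are taken in $B$ or $\hat B$. Give $z$ its own color, and color base vertices by degree. The *type* of a rail is the ordered pair formed by the degree of its foot and the degree of the other foot of its ladder. Color rail vertices of positive height by height and type. Color tips by the unordered pair of degrees of their feet. The class sizes agree in $G$ and $\hat G$.

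A tip is within distance $k$ only of vertices of positive height in its own ladder. Distances inside a ladder are the same in all ladders and are symmetric in the two rails. For rail vertices in different ladders, the distance is the sum of their heights and the distance between their feet. The same formula holds for base vertices and $z$, with height zero.

Two feet are at distance $0$, $1$ or $2$. The degree of a base vertex determines how many rails of each type have their foot at each of these distances from it. Hence the coloring is $k$-stable.

*The $\infty$-hop test succeeds.* The pairs at distance $2N+4$ are the pairs of tips whose base edges are disjoint and not joined by an edge. Of the $153$ pairs of base edges, $24$ share a vertex. A further $14$ pairs in $B$, and $18$ in $\hat B$, are joined by an edge. So $G$ has $115$ pairs at distance $2N+4$, while $\hat G$ has $111$. ∎

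## C. Proofs for Section 3.3

Theorem 3.7 follows from Theorem 3.8 by the argument for Theorem 3.1.

A vertex is *simplicial* if its neighbors form a clique. A graph is chordal if and only if it can be emptied by successively deleting simplicial vertices (see Dirac, 1961). In particular, a regular chordal graph is a disjoint union of cliques of equal size. We also need some standard properties of breadth-first layers.

**Lemma C.1.** *Let $R$ be a clique in a connected chordal graph, and call $d(x,R)$ the level of $x$. For $x\notin R$, let $P(x)$ be the set of parents of $x$, that is, its neighbors one level lower.*

*(a) Each $P(x)$ is a clique. If $x,x'\notin R$ are adjacent and on the same level, then one of $P(x),P(x')$ contains the other.*

*(b) If $x,y$ have level at most $j$ and $d(x,y)\ge3$, then some shortest $x$–$y$ path has all its interior vertices below level $j$.*

*Proof.* (a) Two nonadjacent vertices of $P(x)$, or of $P(x)\cup P(x')$, would be joined by one induced path above their level and by another below it. These paths form a hole, so both sets are cliques. If $P(x)$ and $P(x')$ were incomparable, we would get a hole of length four.

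(b) Take a shortest path with the least sum of levels. Suppose that its highest interior vertex $z$ has level $i\ge j$, and note that $j\ge1$. By (a), its two neighbors on the path are not both parents of $z$. If one is a parent and the other, $z'$, has level $i$, we can replace $z$ by a parent of $z'$ and lower the sum. So both have level $i$.

Repeating this argument shows that the whole path has level $i$. Take four consecutive vertices $z_0,z_1,z_2,z_3$, say with $P(z_1)\subseteq P(z_2)$. Both $P(z_0)$ and $P(z_3)$ meet the clique $P(z_2)$. Rerouting through this clique gives a shorter path or a smaller sum, a contradiction. ∎

**Lemma C.2.** *Let $X$ be chordal, with a $3$-stable coloring in which all components carry the same colors. Then some class meets every component in a clique.*

*Proof.* Call a vertex set *convex* if it contains every induced path between two of its vertices. Choose a class $\gamma$ whose smallest convex superset $U$ has minimum size. Deleting a simplicial vertex of $X[U]$ leaves a smaller convex set, which still contains all interior vertices of induced paths with ends in $\gamma$. Hence:

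$(*)$ No class consists entirely of interior vertices of shortest paths with ends in $\gamma$.

The components of $X[\gamma]$ are cliques of a common size $g$. Call them *clusters*, and suppose that some component of $X$ contains two clusters.

Define levels and parents by the distance from $\gamma$, and let $L_i$ be level $i$. Let $a\ge1$ be least such that two clusters are connected within $L_0\cup\dots\cup L_a$. Call the components of $X[L_0\cup\dots\cup L_{a-1}]$ *cells*. Each cell contains exactly one cluster, so Lemma C.1 applies to it. The lemma still applies after adding vertices of $L_a$ whose parents all lie in that cell.

*Case 1: some vertex of $L_a$ has parents in two cells.* Let $W$ be the set of these vertices. Distinct clusters have distance at least $2a$, so every vertex of $W$ is the midpoint of a shortest path between two clusters. We contradict $(*)$ by finding a class inside $W$.

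Suppose that $a=1$, and let $u$ be simplicial in $X[\gamma\cup W]$. Vertices of $W$ have nonadjacent neighbors in $\gamma$, so $u\in\gamma$. Some vertex of $\gamma$ has distance two from another, so by stability $u$ does too. Thus $u$ has a neighbor $w\in W$. Since $u$ is simplicial, $w$ is adjacent to the whole cluster of $u$, and so it has more than $g$ neighbors in $\gamma$. The entire class of $w$ therefore lies in $W$.

Suppose that $a\ge2$. For $x\in L_a$, the set $\mathcal N_2(x)\cap L_{a-2}$ is the union of the sets $P(v)$ over $v\in P(x)$. If $x\notin W$, these sets are nested, so their union equals $\mathcal N_1(v)\cap L_{a-2}$ for some parent $v$. If $x\in W$, the union meets two cells and no such parent exists. By Lemma B.1, $W$ is a union of classes.

*Case 2: every vertex of $L_a$ has all its parents in one cell.* Add each such vertex to that cell. Let $W$ be the set of vertices of $L_a$ with a neighbor in another cell. It is nonempty by the choice of $a$. Distinct clusters now have distance at least $2a+1$, so every vertex of $W$ is interior to a shortest path between two clusters. We show that $W$ is a union of classes, again contradicting $(*)$.

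If $a=1$, then $x\in L_1$ lies in $W$ exactly when $|\mathcal N_2(x)\cap\gamma|>g$. If $a\ge2$, we claim that $x\in L_a$ lies outside $W$ exactly when

$$\mathcal N_3(x)\cap L_{a-2}=\mathcal N_2(v)\cap L_{a-2}\quad\text{for some }v\in P(x).\tag{6}$$

The right side lies in the cell of $x$. For $x\in W$ the left side does not, so (6) fails.

For $x\notin W$, choose $v\in P(x)$ with $P(v)$ largest. A path of length at most three from $x$ to $L_{a-2}$ stays in the cell. It has two descending steps and at most one step within a level. By Lemma C.1(a), the latter can be postponed to the end or omitted. The endpoint is therefore in $P(v)$ or adjacent to it, which proves (6). Lemma B.1 completes the case. ∎

**Proof of Theorem 3.8, upper bound.** Let $X$ be chordal with a $3$-stable coloring, and measure levels from the class $R$ given by Lemma C.2. We verify the hypothesis of Lemma B.2. Let $\alpha$ have level $j$, and let $\gamma$ have level at most $j$. If $j\le1$, all finite distances between these classes are at most three.

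Suppose that $j\ge2$, and let $A$ be the union of the levels below $j$. Fix $x\in\alpha$ and work in its component. Temporarily add a vertex of level $-1$ adjacent to the clique $R$. This preserves chordality and all distances.

The levels up to $j-3$ form a nonempty connected set disjoint from $\mathcal N_2(x)$. Let $C$ be the component of the complement of $\mathcal N_2(x)$ that contains them. A chordal graph has no parallel cycle longer than four, so Lemma B.3 applies with $\sigma=2$ and gives $S$ and $v$.

Every $y\in A$ in this component is within distance two of $C$. If $y\in C$, then $d(v,y)=d(x,y)-1$. Otherwise $d(y,S)\le1$, so $d(v,y)\le2$. Thus

$$\mathcal N_3(x)\cap A=\mathcal N_2(v)\cap A.\tag{7}$$

By Lemma B.1, equation (7) holds for every edge $xv$ with these colors.

Take such an edge and a vertex $y\in\gamma$ at finite distance $D$ from $x$. If $D\le2$, then $d(v,y)\le3$. Otherwise, Lemma C.1(b) gives a shortest path $x=x_0,\dots,x_D=y$ with interior in $A$. If $D=3$, applying (7) to $x_2$ gives $d(v,y)\le3$. If $D\ge4$, applying it to $x_3$ gives $d(v,y)\le D-1$. So $\alpha$ reduces toward $\gamma$. ∎

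**Proof of Theorem 3.8, lower bound.** The two graphs have seven types of vertices, named $t,c,w,q,x,y,z$.

*Construction.* A *unit* is a binary tree with a root $t$, two children $c$ and four grandchildren $w$. A *branch* is a path $t,c,w$ in a unit. Each $w$ owns a *pair* of new vertices of type $q$. The branches are partitioned into *hubs* of $17$ branches, and the $34$ vertices of type $q$ in a hub form a clique. Being adjacent to a branch or a unit means being adjacent to all of its vertices. There are two kinds of hubs.

- A hub of the **first kind** has branches from $17$ different units, indexed by $j\in\mathbb Z_{17}$. The pair of $w_j$ is adjacent to $w_j$ and to the branches $j+1,\dots,j+4$.
- A hub of the **second kind** consists of one branch, ending at $w_*$, and four further whole units, indexed by $i\in\mathbb Z_4$. Unit $i$ has root $t_i$, children $c_i,c_i'$ and grandchildren $w_{i,0},\dots,w_{i,3}$.
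  - The pair of $w_*$ is adjacent to $w_*$ and to the four branches ending at the vertices $w_{i,0}$.
  - The pair of $w_{i,j}$ is adjacent to unit $i$, to $t_{i+1}$ and $t_{i+3}$, and to one more branch. That branch ends at $w_{i+2,j}$ if $j\ne0$, and at $w_*$ if $j=0$. In addition, one member of the pair is adjacent to $c_{i+1}$ and the other to $c'_{i+1}$.

Call a unit *closed* if it lies in one hub. Every other unit is *open* and has its branches in four different hubs.

In $G$, take $13$ open units, each with four hubs of the second kind of its own. In $\hat G$, take one hub of the first kind, and give each of its $17$ open units three hubs of the second kind of its own. Both graphs have $52$ hubs and $221$ units.

In each graph, add a vertex $z$ adjacent to all vertices so far. Then add the *tips*. For each $c$, add a vertex $x$ adjacent to $c$ and its root. For each $w$, add a vertex $y$ adjacent to $w$ and its pair.

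*Chordality.* The tips are simplicial, and once they are removed, $z$ is universal and can be ignored. The closed units can be removed by simplicial deletions, taking the vertices of type $w$ first, then $c$, then $t$.

What remains is built from pieces that consist of a hub clique and one open branch. Each piece is chordal, by deleting $t,c,w$ in that order. The incidence graph of hubs and open units is a forest. So the pieces can be glued one at a time along cliques, namely hub cliques, edges $tc$ or vertices $t$. Such gluing preserves chordality.

*Coloring by type is $2$-stable.* Any two vertices other than tips are within distance two, and $z$ is within distance two of everything. The remaining counts for types $q,t,c,w$ are as follows.

| Type | Neighbors other than $z$ | Tips within distance two |
|---|---|---|
| $q$ | $33q,\ 4t,\ 4c,\ 5w,\ 1y$ | $8x,\ 17y$ |
| $t$ | $32q,\ 2c,\ 2x$ | $2x,\ 16y$ |
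| $c$ | $16q,\ 1t,\ 2w,\ 1x$ | $2x,\ 10y$ |
| $w$ | $10q,\ 1c,\ 1y$ | $1x,\ 5y$ |

These entries agree for closed and open units:

- A closed $t$ is adjacent to $12+3+1$ pairs, and an open $t$ to $4\cdot4$ pairs.
- A closed $c$ is adjacent to six whole pairs, including those of its children, and to one member of four more. An open $c$ is adjacent to eight whole pairs, and reaches two further tips $y$ through its children.
- Every $w$ is adjacent to five pairs, including its own.

The ball of radius two around a tip $x$ consists of $z,32q,1t,2c,2w,2x$. Around a tip $y$ it consists of $z,34q,4t,5c,5w,1y$. The coloring is therefore $2$-stable on $G\sqcup\hat G$, with equal class sizes in the two graphs.

*The Wiener indices differ.* All distances are at most four, and only two tips can be at distance four. Two tips $x$ are within distance three exactly when they belong to the same unit. Two tips $y$ are within distance three exactly when they belong to the same hub.

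A tip $x$ attached to $t$ and $c$ is within distance three of a tip $y$ exactly when $y$ is within distance two of $t$ or $c$. For a closed unit, these are just the $16$ tips counted for $t$. For an open unit, the tips of the two children of $c$ are new, giving $18$.

The graph $\hat G$ has four more open units than $G$, so it has $4\cdot2\cdot2=16$ fewer pairs at distance four. The numbers of pairs at distances one and two agree. Hence the Wiener indices, the sums of all pairwise distances, differ by $16$. ∎
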